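# Combinatorial Bandits without the Logarithm: Minimax Regret for Matroids and Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial combinatorial bandits with full-bandit feedback. In each of $T$ rounds, a player selects a feasible set of $m$ out of $d$ items and sees only the sum of their losses. Exponential weights has regret $O(m^{3/2}\sqrt{dT\log(ed/m)})$, and the best lower bound is $\Omega(m^{3/2}\sqrt{dT})$. This gap has remained open even when all $m$-subsets are feasible.

We close the gap for $m$-subsets, spanning trees of the complete graph, and rankings. In each case the logarithm can be removed. We also determine the minimax regret of every individual matroid up to a universal constant. For all sufficiently large $T$ it is $m\sqrt T\max_x\sum_i\sqrt{x_i(1-x_i)}$, where $x$ ranges over the base polytope. A single algorithm attains these bounds. It adds a coordinatewise Tsallis entropy to the regularizer of exponential weights, and pays a logarithm only for directions in which the coordinates of the action cannot be decorrelated.

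## 1 Introduction

A player and an adversary play for $T$ rounds on an action set $\mathcal A\subseteq\{0,1\}^d$. There are at least two actions, and each has exactly $m$ ones. The adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^d$. In round $t$, the player draws $a_t\in\mathcal A$ and observes only the number $\langle a_t,\ell_t\rangle$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\langle a_t,\ell_t\rangle-\min_{a\in\mathcal A}\sum_{t=1}^T\langle a,\ell_t\rangle .$$
The *minimax regret* $\mathcal R_T^*$ is the infimum over players of the supremum over loss sequences. Three kinds of action set are standard.

1. *$m$-sets:* all subsets of size $m$. This is also called the multiple-play bandit.
2. *Matroids:* the bases of a matroid of rank $m$, such as the spanning trees of a graph.
3. *Rankings:* the assignments of $m$ positions to distinct items out of $n\ge m$. Here $d=mn$.

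The Exp2 algorithm has regret $O(m\sqrt{dT\log|\mathcal A|})$ (Bubeck et al., 2012). For $m$-sets and rankings, the lower bound is $\Omega(m^{3/2}\sqrt{dT})$ (Ito et al., 2019). The two differ by a factor of order $\sqrt{\log(ed/m)}$. For $m=1$, Audibert and Bubeck (2009) showed that the logarithm is unnecessary. For general $m$ the gap has persisted; see Table 1 of Cesa-Bianchi and Papini (2026).

### 1.1 Our Contributions

Let $K$ be the convex hull of $\mathcal A$, and define
$$\Phi=\max_{x\in K}\sum_{i=1}^d\sqrt{x_i(1-x_i)} .$$
By Jensen's inequality $\Phi\le\sqrt{m(d-m)}$, with equality if $K$ contains $(m/d)\mathbf 1$. The table gives our results for large $T$.

| Action set | Exp2 bound | Minimax regret (this paper) |
|---|---|---|
| $m$-sets, $m\le d/2$ | $m^{3/2}\sqrt{dT\log(d/m)}$ | $\Theta(m^{3/2}\sqrt{dT})$ |
| Spanning trees of the complete graph on $n$ vertices | $n^{5/2}\sqrt{T\log n}$ | $\Theta(n^{5/2}\sqrt T)$ |
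| Any matroid | $m\sqrt{dT\log\lvert\mathcal A\rvert}$ | $\Theta(m\Phi\sqrt T)$ |
| Rankings | $m^2\sqrt{nT\log n}$ | $\Theta(m^2\sqrt{nT})$ |

**Proposition 1.** *There is a universal $c>0$ such that, for every matroid and every $T$,*
$$c\min\{m\Phi\sqrt T,\ \Phi^2T/d\}\le\mathcal R_T^*\le196\,m\Phi\sqrt T .$$
*Thus $\mathcal R^*_T=\Theta(m\Phi\sqrt T)$ for $T\ge(md/\Phi)^2$. For $m$-sets with $m\le d/2$, we have $\mathcal R_T^*=\Theta(\min\{m^{3/2}\sqrt{dT},\,mT\})$ for every $T$.*

**Proposition 2.** *For rankings with $n\ge3$, we have $\mathcal R_T^*=\Theta(\min\{m^2\sqrt{nT},\,mT\})$ for every $T$.*

Both propositions follow from Theorems 4–7 and the trivial bound $\mathcal R_T\le mT$. The upper bounds are proved in Section 7 and the lower bounds in the appendix. Logarithms are natural, and all implied constants are universal.

### 1.2 Relation to Previous Works

Exp2 with linear loss estimates was developed by Dani et al. (2008), Cesa-Bianchi and Lugosi (2012) and Bubeck et al. (2012). Audibert et al. (2014) found the worst-case rate under semi-bandit feedback and left the full-bandit rate open. Cohen et al. (2017) identified its polynomial factors by adding the same noise to all coordinates. Ito et al. (2019) removed a $\sqrt{\log T}$ loss from that lower bound. Our lower bound uses the same common-noise idea.

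Bacchiocchi et al. (2026) give an efficient algorithm for $m$-sets. They show that the logarithm is necessary for high-probability regret against adaptive adversaries. Proposition 1 shows that expected regret against oblivious adversaries has a strictly smaller order.

Tsallis entropy removes logarithms in ordinary bandits and semi-bandits (Audibert and Bubeck, 2009; Audibert et al., 2014). Under full-bandit feedback it has been applied to paths in acyclic graphs, which include multi-task bandits (Maiti et al., 2025; Ito et al., 2025). There an action can be sampled by a Markov chain, which gives explicit estimates for each coordinate. Maiti et al. also show that the Exp2 bound can be polynomially loose on multi-task bandits.

Sums of regularizers were used by Bubeck et al. (2018) and Zimmert et al. (2019). We use the description of exponential weights as mirror descent on the mean action. See van der Hoeven et al. (2018), and Putta and Shetty (2019) for its coordinatewise form on the hypercube.

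## 2 Algorithms and Regret Bounds

For $x\in K$, write $v_i=x_i(1-x_i)$ and $V=\operatorname{diag}(v)$. A *decomposition* of $x$ is a distribution on $\mathcal A$ with mean $x$.

The regret analysis uses only that $f_t(a)=\langle a,\ell_t\rangle/m$ is an affine function from $K$ to $[0,1]$. The algorithm therefore discards coordinates that are constant on $\mathcal A$. In its description and in Section 7.1, $d$ counts the remaining coordinates.

### 2.1 Exp2

For $x$ in the relative interior of $K$, let $p_x$ be the decomposition of largest Shannon entropy, and let $H(x)$ be that entropy. We use three standard facts about exponential families (Wainwright and Jordan, 2008).

1. We have $p_x(a)\propto e^{\langle\lambda,a\rangle}$ for some $\lambda\in\mathbb R^d$.
2. The function $-H$ is smooth and convex.
3. Its Bregman divergence is $D_{-H}(x',x)=\mathrm{KL}(p_{x'}\|p_x)$.

Before exploration is mixed in, Exp2 samples from $p_x$, where $x$ minimizes the estimated cumulative loss regularized by $-H$.

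### 2.2 HybridExp

If the coordinates of $a$ were independent, $\langle u,a\rangle$ would have variance $\sum_iv_iu_i^2$. We count the directions in which this must fail by more than a constant factor.

**Definition 3.** The *defect* $\kappa$ of $\mathcal A$ is the least integer with the following property. Every $x$ in the relative interior of $K$ has a decomposition $\nu_x$ such that
$$\operatorname{Var}_{\nu_x}\langle u,a\rangle\ge\tfrac18\sum_iv_iu_i^2$$
for all $u$ in some subspace of codimension at most $\kappa$.

Since $\langle\mathbf 1,a\rangle$ is constant, $1\le\kappa\le d$.

For each coordinate, choose two actions that differ in it. Let $x^\circ$ be the midpoint between the average of these $2d$ actions and the average of all actions. Then $x^\circ$ is in the relative interior of $K$, and $\min(x_i^\circ,1-x_i^\circ)\ge1/(4d)$. In particular, $\Phi\ge\sqrt{d/8}$.

> **Algorithm:** HybridExp
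>
> **Parameters:** $\eta=T^{-1/2}$, $\ \alpha=\sqrt{\kappa/\log|\mathcal A|}$, $\ \sigma=\kappa/\alpha+32\Phi$, $\ \gamma=\eta\sigma$, $\ \beta=8d/T$.
>
> If $\gamma>1/2$ or $\beta>1$, play arbitrarily. Otherwise let $K_\beta=(1-\beta)K+\beta x^\circ$ and
> $$R(x)=-\alpha H(x)-4\sum_i\sqrt{x_i(1-x_i)} .$$
> For $t=1,\dots,T$:
>
> 1. Let $x_t$ minimize $\eta\sum_{s<t}\langle\hat f_s,x\rangle+R(x)$ over $K_\beta$. Evaluate $V$ at $x_t$.
> 2. For a distribution $\pi$ on $\mathcal A$, set
> $$q=\tfrac{1-\gamma}2(p_{x_t}+\nu_{x_t})+\gamma\pi,\qquad w(a)=V^{-3/4}(a-\mathbb E_qa),\qquad C=\mathbb E_q[ww^\top].$$
> Choose $\pi$ to minimize $\log\det(I+\alpha C^+)$, where $C^+$ is the pseudoinverse.
> 3. Play $a_t\sim q$ and set $\hat f_t=f_t(a_t)\,V^{-3/4}C^+w(a_t)$.

**Theorem 4.** *On every action set, HybridExp satisfies*
$$\mathcal R_T\le m\sqrt T\left(6\sqrt{\kappa\log|\mathcal A|}+172\,\Phi\right).$$

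### 2.3 Regret of HybridExp on Matroids

Let $\Delta$ be the largest value of $|B_1\setminus B_2|$ over pairs of bases.

**Theorem 5.** *Every matroid has $\kappa\le8\Delta$. Consequently, HybridExp satisfies $\mathcal R_T\le196\,m\Phi\sqrt T$.*

## 3 Comparison with Exp2's Regret Proof

Both proofs balance the range of a regularizer against a variance term. For Exp2 these are $\log|\mathcal A|$ and $d$. On $m$-sets, their product has order $md\log(ed/m)$.

The Tsallis term alone has range $O(\Phi)$. Its variance term is $\sum_j1/\lambda_j$, summed over the nonzero eigenvalues of $C$. For independent coordinates this would be at most $\Phi$. However, $x$ can approach a facet of $K$ while every $v_i$ stays large. The variance normal to that facet then tends to zero under every decomposition, and the sum diverges.

With both regularizers, the variance term is $\sum_j1/(\lambda_j+\alpha)$. Each of the $\kappa$ exceptional directions costs at most $1/\alpha$, and all the others together cost $O(\Phi)$. So $\log|\mathcal A|$ is multiplied by $\kappa$ instead of $d$. Step 2 keeps the cost of exploration at the same order.

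## 4 Lower Bounds

**Theorem 6.** *For every matroid, and for rankings with $n\ge3$,*
$$\mathcal R^*_T=\Omega\left(\min\{m\Phi\sqrt T,\ \Phi^2T/d\}\right).$$

For $m$-sets and rankings, this recovers the order found by Ito et al. (2019). The new case is that of an arbitrary matroid.

## 5 The Ranking Case

Rankings are not in general the bases of a matroid. We instead use the fact that few of their constraints are nearly tight at any point.

**Theorem 7.** *Suppose that $K=\{x\in[0,1]^d: Ax\le b,\ A'x\le\mathbf 1\}$, where $A$ has rank at most $r$, and $A'$ is nonnegative with column sums at most $2$. Let $L=\log d$. Then*
$$\kappa=O\left(d/L+L^{10}\sqrt{d(r+m)}\right).$$
*Consequently, HybridExp satisfies $\mathcal R_T=O\big(m^{3/2}\sqrt{(d+(r+m)L^{22})\,T}\big)$.*

The ranking polytope consists of the nonnegative $m\times n$ matrices with row sums $1$ and column sums at most $1$. Here $r=m$ and $L\le2\log n$, so $(r+m)L^{22}=O(mn)$. The regret is therefore $O(m^2\sqrt{nT})$, with a large but universal constant. Since $\Phi=m\sqrt{n-1}$, this matches Theorem 6.

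Theorem 7 also gives regret $O(m^{3/2}\sqrt{dT})$ for the $m$-edge matchings of any bipartite graph with $d\ge m\log^{22}d$ edges.

## 6 Conclusions

We have determined the full-bandit minimax regret for rankings and for every matroid, up to universal constants. We do not settle whether $O(m^{3/2}\sqrt{dT})$ holds for all action sets. Theorem 4 gives this rate whenever $\kappa=O(d/\log(ed/m))$, but the defect can be of order $d$ in general. We also make no claim about running time, as HybridExp optimizes over distributions on $\mathcal A$.

## 7 Proofs

### 7.1 HybridExp Regret Proof

Assume $\gamma\le1/2$ and $\beta\le1$. Fix a round, and write $x=x_t$, $p=p_x$ and $\nu=\nu_x$. Then
$$q\ge\tfrac14(p+\nu),\qquad v_i\ge\beta/(8d)=\eta^2 .$$
Since $p$ has full support, the range $U$ of $C$ does not depend on $\pi$. It is the image of $\operatorname{span}(K-K)$ under $V^{-3/4}$. Define $N=\alpha C^+(C+\alpha I)^{-1}$.

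**Lemma 8.** *We have $\operatorname{Tr}(C+\alpha I)^{-1}\le\sigma$. For the chosen $\pi$, we also have $w(a)^\top Nw(a)\le\alpha/\eta$ for all $a\in\mathcal A$.*

*Proof.* Since $q\ge\nu/4$, we have $\operatorname{Cov}_q(a)\succeq\frac14\operatorname{Cov}_\nu(a)$. By Definition 3,
$$u^\top Cu\ge\tfrac1{32}u^\top V^{-1/2}u$$
on a subspace of codimension at most $\kappa$. List eigenvalues in increasing order. The Courant–Fischer theorem gives $\lambda_{j+\kappa}(C)\ge\lambda_j(V^{-1/2})/32$. Hence
$$\operatorname{Tr}(C+\alpha I)^{-1}\le\kappa/\alpha+32\sum_i\sqrt{v_i}\le\sigma .$$

The second claim is a Kiefer–Wolfowitz argument. With determinants taken on $U$, the objective in step 2 is $\log\det(C+\alpha I)-\log\det C$. It is smooth in $\pi$, and its gradient in $C$ is $-N$. Moving $\pi$ toward the point mass at $a$ changes $C$ at the rate
$$\gamma\left(w(a)w(a)^\top-\mathbb E_\pi[ww^\top]\right).$$
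The change of centering contributes nothing, because $\mathbb E_qw=0$. At a minimizer, therefore,
$$w(a)^\top Nw(a)\le\mathbb E_\pi[w^\top Nw]\le\frac{\operatorname{Tr}(NC)}\gamma\le\frac{\alpha\sigma}\gamma=\frac\alpha\eta .\qquad\blacksquare$$

**Lemma 9.** *Conditionally on the past,*
$$\mathbb E\sup_{x'\in K_\beta}\left[\eta\langle\hat f_t,x-x'\rangle-D_R(x',x)\right]\le4\eta^2\sigma .$$

*Proof.* On $U$ we have $C^+=N+(C+\alpha I)^{-1}$. So $\hat f_t=V^{-3/4}(g+h)$, where
$$g=f_t(a_t)Nw(a_t),\qquad h=f_t(a_t)(C+\alpha I)^{-1}w(a_t).$$
We charge $g$ to the Shannon term and $h$ to the Tsallis term.

Let $X(a)=\eta\langle g,w(a)\rangle/\alpha$. Lemma 8 and Cauchy–Schwarz give $|X|\le1$. Put $p'=p_{x'}$. By the variational formula for KL divergence and the inequality $e^{-X}\le1-X+X^2$, the Shannon contribution is
$$\alpha\left[\mathbb E_pX-\mathbb E_{p'}X-\mathrm{KL}(p'\|p)\right]\le\alpha\left[\mathbb E_pX+\log\mathbb E_pe^{-X}\right]\le\alpha\,\mathbb E_pX^2\le\frac{4\eta^2}\alpha g^\top Cg .$$

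The function $\psi(s)=-4\sqrt{s(1-s)}$ has conjugate $\psi^*(\theta)=\frac12(\theta+\sqrt{\theta^2+16})$. Thus $(\psi^*)''(\theta)=8(\theta^2+16)^{-3/2}$. The map $\theta\mapsto\sqrt{\theta^2+16}$ is $1$-Lipschitz, and it equals $2v_i^{-1/2}$ at $\theta=\psi'(x_i)$. So $(\psi^*)''\le8v_i^{3/2}$ within distance $v_i^{-1/2}$ of that point. For $|\delta|\le v_i^{-1/2}$, Taylor's theorem gives
$$\sup_s\left[\delta(x_i-s)-D_\psi(s,x_i)\right]=D_{\psi^*}\big(\psi'(x_i)-\delta,\psi'(x_i)\big)\le4\delta^2v_i^{3/2}.$$

We apply this with $\delta=\eta v_i^{-3/4}h_i$. On $U$ we have $(C+\alpha I)^{-2}\preceq N/\alpha$, so $\|h\|^2\le1/\eta$ by Lemma 8. Hence $|\delta|\sqrt{v_i}\le\sqrt\eta\,v_i^{-1/4}\le1$, as required. The Tsallis contribution is therefore at most $4\eta^2\|h\|^2$.

Finally, summing over the nonzero eigenvalues of $C$,
$$\mathbb E\left[\frac{g^\top Cg}\alpha+\|h\|^2\right]\le\sum_j\left[\frac{\alpha}{(\lambda_j+\alpha)^2}+\frac{\lambda_j}{(\lambda_j+\alpha)^2}\right]\le\sigma .\qquad\blacksquare$$

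**Proof of Theorem 4.** The claimed bound can be written as
$$\mathcal R_T/m\le(\alpha\log|\mathcal A|+4\Phi+5\sigma+8\Phi)\sqrt T .$$
If $\gamma>1/2$, then $5\sigma\sqrt T>T$. If $\beta>1$, then $8\Phi\sqrt T\ge\sqrt{8dT}>T$. In both cases the bound is trivial.

Otherwise, let $a^*$ be the best action and put $u=(1-\beta)a^*+\beta x^\circ$. The standard inequality for follow the regularized leader (Lattimore and Szepesvári, 2020, Chapter 28) is
$$\eta\sum_t\langle\hat f_t,x_t-u\rangle\le R(u)-R(x_1)+\sum_t\left[\eta\langle\hat f_t,x_t-x_{t+1}\rangle-D_R(x_{t+1},x_t)\right].$$
Here $R(u)-R(x_1)\le\alpha\log|\mathcal A|+4\Phi$.

We have $\mathbb E_q[w(a)f_t(a)]=CV^{3/4}\nabla f_t$, and $C^+C$ is the projection onto $U$. So $\langle\hat f_t,x_t-u\rangle$ has conditional mean $f_t(x_t)-f_t(u)$. Also $\mathbb E_qf_t\le f_t(x_t)+\gamma$ and $f_t(u)\le f_t(a^*)+\beta$. Lemma 9 now gives
$$\mathcal R_T/m\le\frac{\alpha\log|\mathcal A|+4\Phi}\eta+4\eta\sigma T+\gamma T+\beta T .$$
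The claim follows because $\gamma T=\sigma\sqrt T$ and $\beta T=8d\le\sqrt{8dT}\le8\Phi\sqrt T$. $\blacksquare$

### 7.2 Defect of Matroids

We use two known facts.

1. The polynomial $G(z)=\sum_B\prod_{i\in B}z_i$, summed over the bases of a matroid, is log-concave on the positive orthant (Anari et al., 2018).
2. Every face of a base polytope is the base polytope of a matroid. It is the product of the base polytopes of that matroid's connected components. Its direction space is spanned by the vectors $e_i-e_j$ with $i,j$ in the same component (see Feichtner and Sturmfels, 2005).

**Lemma 10.** *Every point $x$ of a base polytope has a decomposition with $\operatorname{Cov}(a)\preceq\operatorname{diag}(x)$.*

*Proof.* In the relative interior, take $p_x\propto e^{\langle\lambda,a\rangle}$. The Hessian of $z\mapsto\log G(e^{\lambda_1}z_1,\dots,e^{\lambda_d}z_d)$ at $z=\mathbf 1$ is $\operatorname{Cov}(a)-\operatorname{diag}(x)$. It is negative semidefinite by the first fact. Boundary points follow by taking a convergent subsequence of decompositions. $\blacksquare$

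**Lemma 11.** *Let $F\subseteq[d]$ and $x\in K$. Every vertex of the polytope $\{x'\in K:x'_F=x_F\}$ has at most $\Delta$ fractional coordinates outside $F$.*

*Proof.* Let $x'$ be such a vertex, and consider the matroid of the smallest face of $K$ containing it. No component has two elements $i,j\notin F$, since we could then move $x'$ in both directions along $e_i-e_j$.

Each fractional coordinate lies in a component with at least two bases. If there are $s$ such components, choose two different bases in each. This produces bases $B_1,B_2$ of the original matroid with $|B_1\setminus B_2|\ge s$. Hence $s\le\Delta$. $\blacksquare$

**Proof of Theorem 5.** Remove constant coordinates, and fix $x$ in the relative interior of $K$. Fix a basis $B$, let $F$ be its complement, and put $D=\operatorname{diag}(x_F)$. Every basis has at most $\Delta$ elements in $F$, so $\sum_{i\in F}x_i\le\Delta$.

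Write $x$ as a convex combination of the vertices $x'$ from Lemma 11, and decompose each $x'$ by Lemma 10. For a fixed $x'$, the vector $X=D^{-1/2}a_F$ satisfies
$$\operatorname{Cov}(X)\preceq I,\qquad\operatorname{Tr}(I-\operatorname{Cov}(X))=\sum_{i\in F}x_i\le\Delta .$$

Let $\hat X$ be the least-squares affine predictor of $X$ from $a_B$. At most $\Delta$ coordinates of $a_B$ are random, so $\operatorname{Cov}(\hat X)$ has rank at most $\Delta$. Also $\operatorname{Cov}(\hat X)\preceq\operatorname{Cov}(X)\preceq I$. It follows that
$$\operatorname{Cov}(X-\hat X)=I-M_{x'},\qquad M_{x'}\succeq0,\qquad\operatorname{Tr}M_{x'}\le2\Delta .$$
The residual $X-\hat X$ is uncorrelated with $a_B$. So, for every $u\in\mathbb R^d$,
$$\operatorname{Var}\langle u,a\rangle\ge u_F^\top D^{1/2}(I-M_{x'})D^{1/2}u_F .$$
Averaging over $x'$ gives a decomposition $\nu_1$ of $x$. By the law of total variance, it satisfies the same inequality with $M_1=\mathbb EM_{x'}$.

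Apply this argument to the dual matroid, its basis $F$ and the point $\mathbf 1-x$. The dual has the same $\Delta$. After taking complements, we obtain a decomposition $\nu_2$ of $x$ that satisfies the corresponding inequality for $u_B$. It has $D'=\operatorname{diag}(\mathbf 1-x_B)$ in place of $D$, and a matrix $M_2\succeq0$ of trace at most $2\Delta$.

Put $\nu=(\nu_1+\nu_2)/2$, $M=M_1\oplus M_2$ and $\tilde u=(D\oplus D')^{1/2}u$. Then
$$\operatorname{Var}_\nu\langle u,a\rangle\ge\tfrac12\tilde u^\top(I-M)\tilde u .$$
Since $\operatorname{Tr}M\le4\Delta$, at most $8\Delta$ eigenvalues of $M$ exceed $1/2$. If $\tilde u$ is orthogonal to their eigenvectors, the right side is at least $\frac14\|\tilde u\|^2\ge\frac14\sum_iv_iu_i^2$. Thus $\kappa\le8\Delta$.

The midpoint of two most distant bases has $2\Delta$ coordinates equal to $1/2$, so $\Delta\le\Phi$. By Jensen's inequality, a Bernoulli variable with mean $s$ has entropy at most
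$$2\log(\sqrt s+\sqrt{1-s})\le2\sqrt{s(1-s)} .$$
Subadditivity of entropy, applied to a uniformly random action, gives $\log|\mathcal A|\le2\Phi$. Hence $\sqrt{\kappa\log|\mathcal A|}\le4\Phi$, and Theorem 4 gives the constant $24+172=196$. $\blacksquare$

### 7.3 Defect of Polytopes with Few Constraints

We first write $x$ as an average of points supported mostly on a small random set of coordinates. A fixed projection is nearly diagonal on such a set. It therefore sees nearly the variance of independent coordinates, however those points are decomposed.

The first lemma uses the constrained Gaussian walk of Lovett and Meka (2015).

**Lemma 12.** *Let $|F|\le d$, let $Y\subseteq\mathbb R^F$ be a subspace of codimension at most $r'$, and let $\rho\in(0,1)$. There are a random $y\in[0,1]^F\cap(\rho\mathbf 1+Y)$ and a vector $\xi$ of independent Bernoulli$(\rho)$ variables such that*
$$\mathbb Ey=\rho\mathbf 1,\qquad\mathbb E\|y-\xi\|_1=O(\sqrt{dr'L}).$$

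*Proof.* Let $W$ be a standard Brownian motion in $\mathbb R^F$ started at $\rho\mathbf 1$. Let $\bar\tau_i$ be the time at which $W_i$ first hits $\{0,1\}$, and set $\xi_i=W_i(\bar\tau_i)$. The expected hitting time is at most $1/4$ from every starting point in $[0,1]$. So $\Pr(\bar\tau_i>j/2)\le2^{-j}$, and $\mathbb E\max_i\bar\tau_i=O(L)$.

Start $y$ at $\rho\mathbf 1$. Call coordinate $i$ *active* until the first time $\tau_i$ at which $W_i$ or $y_i$ hits $\{0,1\}$. Let $Q_t$ project onto the active coordinates. Let $Q_t'$ project onto the vectors of $Y$ supported on those coordinates. Evolve $y$ by $dy=Q_t'\,dW$.

The projections change at most $d$ times, and $y$ is a martingale in $[0,1]^F\cap(\rho\mathbf 1+Y)$. We take its final value. Since $Q_t-Q_t'$ is a projection of rank at most $r'$, Itô's isometry gives
$$\mathbb E\sum_i(W_i(\tau_i)-y_i)^2\le r'\,\mathbb E\max_i\bar\tau_i=O(r'L).$$

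At time $\tau_i$, either $\xi_i$ is already determined or $y_i\in\{0,1\}$. In both cases, given the history up to $\tau_i$, the variable $\xi_i-y_i$ has a fixed sign and has mean $W_i(\tau_i)-y_i$. Hence $\mathbb E|\xi_i-y_i|=\mathbb E|W_i(\tau_i)-y_i|$. Cauchy–Schwarz completes the proof. $\blacksquare$

The next lemma is a random submatrix estimate of the kind proved by Tropp (2008). We derive it from the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite matrices $X_i$ of dimension at most $d$ with $\|X_i\|\le\mu$, that bound gives
$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+\mu L .$$

**Lemma 13.** *Let $G$ be a symmetric matrix of dimension at most $d$, with zero diagonal, entries bounded by $\delta$ in absolute value, and columns of norm at most $1$. Let $S$ contain each index independently with probability at most $\rho$. Then*
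$$\mathbb E\|G_{SS}\|^2\le8\rho\|G\|^2+8\rho L+4\delta^2L^2 .$$

*Proof.* Let $J$ be an independent uniformly random set of indices, and put $S_1=S\cap J$ and $S_2=S\setminus J$. Each pair of distinct indices is separated by $J$ with probability $1/2$. Jensen's inequality therefore gives $\|G_{SS}\|^2\le4\,\mathbb E_J\|G_{S_1S_2}\|^2$.

Given $J$, the sets $S_1$ and $S_2$ are independent. Let $g_j$ be column $j$ restricted to $S_1$. The Chernoff bound for $\sum_{j\in S_2}g_jg_j^\top$ gives
$$\mathbb E_{S_2}\|G_{S_1S_2}\|^2\le2\rho\|G\|^2+L\max_j\|g_j\|^2 .$$
The same bound for the diagonal matrix $\sum_{i\in S_1}\operatorname{diag}_j(G_{ij}^2)$ gives $\mathbb E\max_j\|g_j\|^2\le2\rho+\delta^2L$. $\blacksquare$

**Proof of Theorem 7.** Set $\delta=L^{-2}$ and $\rho=L^{-6}$. We may assume $\rho\le1/2$ and $\rho d\ge1$, since otherwise $d$ is bounded and $\kappa\le d$ suffices. Fix $x$ in the relative interior of $K$. Constant coordinates stay fixed, and we omit them from all vectors and matrices below.

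*The decomposition.* Let $F=\{i:x_i\le\rho/2\}$, so that $|F^c|\le2m/\rho$. Call row $j$ of $A'$ *loaded* if $(A'x)_j>\rho$. There are at most $2m/\rho$ loaded rows.

For $y\in[0,1]^F$, define $x^y_i=x_iy_i/\rho$ on $F$ and $x_i^y=x_i$ elsewhere. Require $x^y-x$ to be annihilated by $A$ and by the loaded rows. This says that $y\in\rho\mathbf 1+Y$ for a subspace $Y$ of codimension at most $r'=r+2m/\rho$. Every such $x^y$ lies in $K$. Indeed, $x_i^y\le1/2$ on $F$, and the remaining rows of $A'$ are satisfied because $x^y\le x/\rho$.

Draw $(y,\xi)$ from Lemma 12. Then draw $a$ from a decomposition of $x^y$, say the one given by a fixed triangulation of $K$. The law $\nu$ of $a$ is a decomposition of $x$.

*Counting small eigenvalues.* Let $k$ be the number of eigenvalues of $V^{-1/2}\operatorname{Cov}_\nu(a)V^{-1/2}$ below $1/8$, and let $P$ project onto their eigenvectors. It suffices to bound $k$.

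Put $z=V^{-1/2}(a-x^y)$ and $S=\{i\in F:\xi_i=1\}$. Write $z_S$ for $z$ with the coordinates outside $S$ set to zero. By the law of total variance,
$$\frac k8\ge\mathbb E\|Pz\|^2\ge\frac12\mathbb E\|Pz_S\|^2-\mathbb E\|z-z_S\|^2. \tag{1}$$
For $i\notin F$ we have $\mathbb Ez_i^2=1$. For $i\in F$,
$$\mathbb E[z_i^2\mid y,\xi]=\frac{y_i}\rho\cdot\frac{1-x_i^y}{1-x_i}\in\left[\frac{y_i}{2\rho},\frac{2y_i}\rho\right]. \tag{2}$$
Let $\omega=\mathbb E\|y-\xi\|_1/\rho$. Then $\mathbb E\|z-z_S\|^2\le|F^c|+2\omega$.

Write $P=\operatorname{diag}(P)+G'+G$, where $G'$ holds the off-diagonal entries larger than $\delta$ in absolute value. Rows of $P$ have Euclidean norm at most $1$, so rows of $G'$ have $\ell_1$ norm at most $1/\delta$. Since $\|P-\operatorname{diag}(P)\|\le1$, we get $\|G\|\le2/\delta$. We bound the three parts of $\|Pz_S\|^2=z_S^\top Pz_S$ in turn.

By (2) and $\mathbb Ey_i=\rho$,
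$$\mathbb E\sum_{i\in S}P_{ii}z_i^2\ge\frac1{2\rho}\sum_{i\in F}P_{ii}\,\mathbb E[y_i\xi_i]\ge\frac12\left(k-|F^c|-\omega\right).$$

For distinct $i,j\in F$, both lie in $S$ with probability $\rho^2$. Also (2) gives $|\mathbb E[z_iz_j\mid y,\xi]|\le2/\rho$. Hence
$$|\mathbb E\,z_S^\top G'z_S|\le2\rho d/\delta=O(d/L).$$

Lemma 13 gives $\mathbb E\|G_{SS}\|^2\le44/L^2$. Moreover $\mathbb E|S|^2\le2\rho^2d^2$. By (2) and Cauchy–Schwarz,
$$|\mathbb E\,z_S^\top Gz_S|\le\frac2\rho\,\mathbb E\big[\|G_{SS}\|\,|S|\big]=O(d/L).$$

Substituting in (1) yields $k/8\ge k/4-O(|F^c|+\omega+d/L)$. Finally, $|F^c|\le2mL^6$ and $\omega=O\big(L^6\sqrt{dL(r+mL^6)}\big)$. This proves the bound on $\kappa$.

It follows that $\kappa L=O(d+(r+m)L^{22})$. The regret bound now follows from Theorem 4, since $\log|\mathcal A|\le mL$ and $\Phi\le\sqrt{md}$. $\blacksquare$

## Appendix A. Supplementary Proofs

### A.1 A General Lower Bound

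**Lemma 14.** *Let $\chi$ be either the identity or the map $a\mapsto\mathbf 1-a$. Let $x\in\chi(K)$ and $I\subseteq[d]$ satisfy*
$$\Big(\frac{\Phi}{4d}\Big)^2\le x_i\le\frac12\quad(i\in I),\qquad\sum_{i\in I}\sqrt{x_i}\ge\frac\Phi4 .$$
*For $i\in I$, draw independent $\xi_i\sim\mathrm{Bernoulli}(x_i)$ and set $\theta_i=(\xi_i-x_i)/\sqrt{x_i}$. Set $\theta_i=0$ elsewhere. If*
$$\mathbb E\max_{a\in\mathcal A}\langle\chi(a),\theta\rangle\ge\frac1{12}\sum_{i\in I}\sqrt{x_i}, \tag{3}$$
*then $\mathcal R_T^*=\Omega(\min\{m\Phi\sqrt T,\ \Phi^2T/d\})$.*

*Proof.* Let $\epsilon=c_1\min\{m/\sqrt T,\ \Phi/(4d)\}$, with $c_1\le1/12$ to be chosen. Then $|\epsilon\theta_i|\le c_1$. Let $Z_t$ be independent with density $\varphi^2$, where $\varphi(z)=2\cos(2\pi z)$ on $[-1/4,1/4]$ and $\varphi=0$ elsewhere.

If $\chi$ is the identity, use $\ell_t=(\frac12+Z_t)\mathbf 1-\epsilon\theta$. Otherwise use
$$\ell_t=\left(\tfrac12+Z_t-\tfrac\epsilon m\langle\mathbf 1,\theta\rangle\right)\mathbf 1+\epsilon\theta .$$
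In the second case $\sum_i(1-x_i)=m$, so $|I|\le2m$. In both cases $\ell_t\in[0,1]^d$ and
$$\langle a,\ell_t\rangle=m\left(\tfrac12+Z_t\right)-\epsilon\langle\chi(a),\theta\rangle .$$

Fix $i\in I$, and let $n_i$ count the rounds with $\chi(a_t)_i=1$. Condition on the other $\xi_j$. Flipping $\xi_i$ affects the observation only in these rounds. It shifts the observation, divided by $m$, by some $s$ with $|s|\le c_1/\sqrt{Tx_i}$. Since $\|\varphi'\|_2^2=4\pi^2$, the Hellinger affinity of the two observation laws is at least $1-2\pi^2s^2$.

For a constant $c_2$, stop the game just before an observation that would make the count exceed $c_2Tx_i$. By induction over rounds, the two stopped transcripts have affinity at least $1-2\pi^2c_1^2c_2$. Their total variation distance is therefore at most $2\pi c_1\sqrt{c_2}$.

Consider the statistic that equals $T$ if the game is stopped and $n_i$ otherwise. It is determined by the stopped transcript, and it is at least $n_i$. Comparing its two means and averaging over the other $\xi_j$ gives
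$$\mathbb E[n_i\mid\xi_i=1]-\mathbb E[n_i\mid\xi_i=0]\le T\left(2\pi c_1\sqrt{c_2}+\Pr(n_i>c_2Tx_i\mid\xi_i=0)\right).$$

Let $\bar x=\frac1T\sum_t\mathbb E\chi(a_t)\in\chi(K)$. Since $x_i\le1/2$, we have $\mathbb E[n_i\mid\xi_i=0]\le2T\bar x_i$. By Markov's inequality, the last probability is at most
$$\min\{1,\ 2\bar x_i/(c_2x_i)\}\le\sqrt{2\bar x_i/(c_2x_i)} .$$
The midpoint $x'$ of $x$ and $\bar x$ satisfies $x_i'(1-x_i')\ge\bar x_i/8$ on $I$. So $\sum_I\sqrt{\bar x_i}\le\sqrt8\,\Phi$. Also $\sum_I\sqrt{x_i}\le\sqrt2\,\Phi$. Therefore
$$\mathbb E\sum_t\langle\chi(a_t),\theta\rangle=\sum_{i\in I}\sqrt{x_i}(1-x_i)\big(\mathbb E[n_i\mid\xi_i=1]-\mathbb E[n_i\mid\xi_i=0]\big)\le T\Phi\left(9c_1\sqrt{c_2}+\frac4{\sqrt{c_2}}\right).$$

Choose $c_2$ large and then $c_1$ small, so that this is at most $T\Phi/96$. By (3), the corresponding sum for the best action has mean at least $T\Phi/48$. The regret averaged over $(\xi,Z)$ is thus at least $\epsilon T\Phi/96$. Some fixed loss sequence forces at least this average. $\blacksquare$

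### A.2 Proof of Theorem 6

*Matroids.* Take a point attaining $\Phi$. Either its coordinates that are at most $1/2$, or those that are at least $1/2$, contribute at least $\Phi/2$. Choose $\chi$ so that the first alternative holds for its image $x$. The set $\chi(\mathcal A)$ consists of the bases of the matroid or of its dual.

Let $I=\{i:(\Phi/(4d))^2\le x_i\le1/2\}$. The omitted small coordinates contribute at most $\Phi/4$, so $\sum_I\sqrt{x_i}\ge\Phi/4$. It remains to prove (3).

For $S\subseteq I$, let $\theta^S$ be the value of $\theta$ when $\xi$ is the indicator of $S$. Put $f(S)=\max_a\langle\chi(a),\theta^S\rangle$. This function is monotone. By the greedy algorithm, for sufficiently large $c$,
$$f(S)=-c\operatorname{rank}([d])+\int_{-c}^\infty\operatorname{rank}\{i:\theta_i^S>t\}\,dt,$$
where rank refers to $\chi(\mathcal A)$. These level sets respect unions and intersections of $S$, so $f$ is submodular.

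We use the correlation gap theorem (Calinescu et al., 2007; Agrawal et al., 2012). For a monotone submodular function vanishing at $\emptyset$, replacing any random set by one with independent elements and the same marginals retains at least a $1-1/e$ fraction of the expectation.

Apply it to $f-f(\emptyset)$ and the set $B\cap I$, where $B$ is a random basis with mean $x$. Using $B$ as a candidate maximizer gives
$$\mathbb Ef(B\cap I)\ge\sum_I\sqrt{x_i}(1-x_i),\qquad f(\emptyset)\ge-\sum_Ix_i^{3/2}.$$
Hence
$$\mathbb Ef(\xi)\ge\left(1-\tfrac1e\right)\mathbb Ef(B\cap I)+\tfrac1ef(\emptyset)\ge\sum_I\sqrt{x_i}\left(1-\tfrac1e-x_i\right).$$
Since $1/2-1/e>1/12$, this proves (3).

*Rankings.* Take $\chi$ to be the identity, $x=\mathbf 1/n$ and $I=[d]$. The conditions on $x$ and $I$ hold because $\Phi=m\sqrt{n-1}$.

In each row of $\xi$ that contains a one, pick one of its ones uniformly. A row makes a pick with probability $p\ge1-1/e$. The expected number of distinct columns picked is at least
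$$mp-\binom m2\frac{p^2}n\ge m\left(p-\frac{p^2}2\right)\ge0.43\,m .$$
Keeping one pick per column gives a partial matching, which extends to a ranking. For $n\ge3$, it follows that
$$\mathbb E\max_a\langle a,\theta\rangle\ge\sqrt n\,(0.43\,m-m/n)\ge m\sqrt n/12 .$$
This is (3). $\blacksquare$
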